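# Near-optimal Anomaly Detection in Directed Graphs is Quasi-NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomalous activity in a network is often modeled as a raised mean, in Gaussian noise, on an unknown set of vertices with few outgoing edges. On several families of graphs, efficient tests such as the Lovász extended scan statistic come within logarithmic factors of the minimax signal-to-noise ratio (SNR). We show that no efficient test does so on all directed graphs, unless NP has randomized quasi-polynomial algorithms. Under this worst-case assumption, for every $K$, every efficient test is asymptotically no better than a coin flip at SNR $\log^K p$ on some $p$-vertex graphs whose minimax SNR is $O(\sqrt{\log\log\log p})$. The assumption is also necessary for such a gap. Under the randomized exponential time hypothesis, the factor lost grows to $\exp(\Omega(\log^{1/4}p))$. The proof converts an arbitrary test into an explicit scan statistic, and builds graphs on which any good scan statistic reveals the satisfying input of a circuit.

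## 1 Introduction

A monitoring system receives one noisy reading from each vertex of a network and must decide whether some region is active. If the region can be any set of vertices, faint activity is invisible. If few edges leave the region, much weaker signals can be detected, but the obvious way to use this knowledge is to search exponentially many sets.

Sharpnack, Krishnamurthy and Singh [1] posed this problem on arbitrary directed graphs, as a test case for the conflict between statistical power and running time. They relaxed the generalized likelihood ratio to a polynomial-time statistic, the Lovász extended scan statistic (LESS). On tori and random geometric graphs, over a wide range of cut sizes, they showed that LESS is within logarithmic factors of the best possible test.

Is there an efficient test with such a guarantee on every graph in their model? The difficulty of computing the likelihood ratio does not settle the question. A test may use any other statistic, it may err with constant probability, and under the null hypothesis its data are pure noise. For these reasons, lower bounds for efficient tests usually rest on average-case conjectures.

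We answer the question in the negative under a worst-case assumption alone. The result applies to all efficient tests, whatever their form.

### 1.1 Problem Setup

An *instance* is a directed graph $G=(V,E)$ with $p$ vertices, together with an integer $\rho\ge0$. We will not need edge weights. Let $\mathrm{out}(C)$ be the number of edges from $C$ to $V\setminus C$. The *clusters* are
$$\mathcal C=\{C\subseteq V: C\ne\emptyset,\ \mathrm{out}(C)\le\rho\}.$$
For any nonempty finite set $C$, write $v_C=\mathbf 1_C/\sqrt{|C|}$. Following [1], we observe $y\in\mathbb R^V$ and test
$$H_0: y\sim N(0,I)\qquad\text{against}\qquad H_1: y\sim N(\mu v_C,I)\ \text{ for some }C\in\mathcal C.$$
The risk of a possibly randomized test $T$, and the minimax SNR of the instance, are
$$R_\mu(T)=\mathbb E_0T+\max_{C\in\mathcal C}\mathbb E_{\mu v_C}(1-T),\qquad \mu_*=\inf\{\mu:\inf_TR_\mu(T)\le1/2\}.$$
A coin flip has risk $1$. The optimal risk is nonincreasing in $\mu$, since one can add noise and rescale.

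A *detector* is a randomized algorithm that receives $(G,\rho,\mu)$, reads binary digits of $y$, and outputs a decision. It is *efficient* if it runs in quasi-polynomial time, $\exp(\log^{O(1)}p)$. This includes every polynomial-time test, and in particular LESS with an analytic or simulated threshold. BPQP denotes bounded-error randomized quasi-polynomial time.

A circuit of *size* $n$ consists of NAND gates and has $n-1$ wires, counting inputs and gate outputs. By adding dummy gates we take $n$ to be a large power of two. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm of a vector or array.

### 1.2 Contributions

Our main result, Theorem 9, is a dichotomy.

- If $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, then for every $K$, every efficient detector has risk tending to $1$ at $\mu=\lceil\log^Kp\rceil$ on some instances with $\mu_*=O(\sqrt{\log\log\log p})$.
- If $\mathrm{NP}\subseteq\mathrm{BPQP}$, then polylogarithmic SNR suffices for an efficient detector whenever it suffices for any test.

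Section 3 collects standard tools. Section 4.1 turns black-box access to a test into a list of scan directions. Sections 4.2 and 4.3 construct the hard graphs. Section 5 determines their statistical and computational properties and gives the dichotomy. Section 6 obtains larger gaps from a stronger assumption. Proofs are deferred to the Appendix.

## 2 Related Work

**Detection on graphs.** Minimax theory for structured clusters was developed in [2, 3]. For clusters with small cuts, efficient procedures include the spectral scan statistic [4], spanning tree wavelets [5] and LESS [1]. Fan and Guan [6] showed that graph cut algorithms attain minimax rates for a related estimation problem. The optimality results in [1, 4, 5, 6] concern undirected graphs, and our theorem does not conflict with them.

**Average-case lower bounds.** Reductions from planted clique give computational barriers for sparse principal component detection [7] and submatrix detection [8]. The low-degree method [9] gives evidence for many others. Choi, Patil and Rinaldo [10] study such gaps for Gaussian signals on subgraphs of the complete graph. In these problems the class of alternatives is fixed and symmetric. Here it is described by an input graph, which makes a worst-case reduction possible.

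**Worst-case lower bounds.** There are formal barriers to basing the hardness of improper learning on NP [11]. The worst-case lower bound of [12] for sparse regression applies to estimators with sparse output. The closest precedent for our work is that of Blanc, Koch, Strassle and Tan [13], who derive tradeoffs between time and sample size in PAC learning from NP-hardness. Like them, we encode a witness in an error-correcting code and let the reduction take time exponential in the amount of data. They are free to design their concept class. We must work with all the small cuts of a graph, and with a procedure that outputs one bit.

**Dense subhypergraphs.** Section 4.2 adapts the idea of Khot's quasi-random PCP [14]: start from a minimum distance problem, Hadamard-encode the values of a polynomial, and query linearly dependent bits. See [15] for a recent variant. Our minimum distance instance follows [16, 17], and we encode it with the sum-check polynomials of [18]. We need quasi-polynomial size and a stable optimizer, so we give a full proof.

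## 3 An Upper Bound and Known Results

We use two standard statistical facts, a union bound and a second moment bound (compare [3]).

**Lemma 1.**

1. *Let $w_1,\dots,w_M$ be unit vectors such that $\max_j\langle w_j,v_C\rangle\ge\theta>0$ for every cluster $C$. Put $\tau=\sqrt{2\log((M+1)/\eta)}$. The test that rejects when $\max_j\langle w_j,y\rangle>\tau$ has risk at most $\eta$ whenever $\mu\ge2\tau/\theta$.*
2. *If $\nu>\mu_*$ and clusters $C_1,\dots,C_M$ satisfy $\langle v_{C_i},v_{C_j}\rangle\le1/(4\nu^2)$ for all $i\ne j$, then $M\le2e^{\nu^2}$.*

We also use three results from complexity theory.

**Theorem 2.**

1. (Valiant and Vazirani [19].) *A randomized polynomial-time algorithm maps a 3-CNF formula with $n_0$ variables to a circuit of size $O(n_0^3)$. If the formula is unsatisfiable, so is the circuit. Otherwise, with probability $\Omega(1/n_0)$, the circuit has exactly one satisfying input.*
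2. (Alon, Goldreich, Håstad and Peralta [20].) *One can construct in time $\mathrm{poly}(s)$ a multiset $\Sigma_s$ in $\mathbb F_2^s$, with size a power of two, such that $|\mathbb E_{\sigma\in\Sigma_s}(-1)^{\langle x,\sigma\rangle}|\le0.01$ for all $x\ne0$.*
3. (Friedl and Sudan [21, Theorem 7].) *There is a constant $c$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge cD$, and let $F:\mathbb F^m\to\mathbb F$. Suppose univariate polynomials $h_{u,u'}$ of degree at most $D$ satisfy $\Pr_{u,u',t}[h_{u,u'}(t)\ne F(u+tu')]=\delta\le1/16$. Then $F$ differs from some polynomial of total degree at most $D$ on at most a fraction $2\delta$ of the points.*

## 4 Method

We will hide the satisfying input of a circuit in one large cluster. The reduction does not know this cluster, so it cannot simulate the alternative hypothesis. Our first step shows that running a test on pure noise is enough to learn which signals it detects.

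**Slices.** Let $I$ be a finite set and $A\in\mathbb R^{I^j}$. For a string $\sigma$ over $I$, let $A_\sigma$ be the subarray of entries whose index begins with $\sigma$. If $\sigma$ has length less than $j$ and $A_\sigma\ne0$, define a unit vector in $\mathbb R^I$ by
$$w_\sigma(i)=\|A_{\sigma i}\|/\|A_\sigma\|.$$
We call these vectors the *slices* of $A$. There are at most $j|I|^j$ of them. The next lemma is a form of the chain rule for Hellinger affinity.

**Lemma 3.** *Let $v\in\mathbb R^I$ be a nonnegative unit vector, $A\neq0$ and $\theta>0$. If $\langle A,v^{\otimes j}\rangle\ge\theta^j\|A\|$, then some slice $w$ of $A$ has $\langle w,v\rangle\ge\theta$.*

### 4.1 From a Test to a Scan Statistic

**Proposition 4.** *Let $T$ be any randomized test on $\mathbb R^p$, and let $\mu\ge1$ and $\epsilon\in(0,1]$. Put $j_0=\lceil11\mu^2+\log_2(2/\epsilon)\rceil$. Using $(2p\mu/\epsilon)^{O(j_0)}$ steps and calls to $T$ on standard Gaussian inputs, one can produce a list of unit vectors that has the following property with probability at least $0.9$. For every nonnegative unit vector $v$ with $\mathbb E_{\mu v}T-\mathbb E_0T\ge\epsilon$, the list contains a vector $w$ with*
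$$\langle w,v\rangle\ge\frac{\epsilon}{6\mu}.$$

The list has quasi-polynomial size when $\mu$ and $1/\epsilon$ are polylogarithmic.

### 4.2 A Hypergraph with a Stable Densest Set

A hypergraph $(U,\mathcal B)$ has a ground set $U$, whose elements we call *seeds*, and a set $\mathcal B$ of hyperedges. Each hyperedge has a nonempty set of seeds, and different hyperedges may have the same seeds. For $X\subseteq U$, let $\mathcal B(X)$ be the set of hyperedges whose seeds all lie in $X$.

**Proposition 5.** *There is a constant $c_0\in(0,1)$ with the following property. From a circuit $\phi$ of size $n$, one can build a hypergraph $(U,\mathcal B)$ and an integer $k\le|U|$ in time $n^{O(\log n)}$. If $\phi$ has exactly one satisfying input, then there is a set $X^*$ with $|X^*|\le k$ and $B^*=\mathcal B(X^*)\ne\emptyset$ such that the following hold.*

1. *For every $X$ with $|X|\le k$, the ratios $\beta=|\mathcal B(X)|/|B^*|$ and $\alpha=|\mathcal B(X)\cap B^*|/|B^*|$ satisfy*
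$$\beta\le1-\frac{c_0}{\log n}\qquad\text{or}\qquad1-\alpha\le6(1-\beta)+n^{-2}.$$
2. *From any unit vector $w\in\mathbb R^{\mathcal B}$ with $\langle w,v_{B^*}\rangle\ge1-c_0$, the satisfying input can be computed in time $n^{O(\log n)}$.*

Part 1 says that a nearly optimal set contains nearly the same hyperedges as $X^*$. An approximation gap alone would not suffice, because many unrelated near-optimizers would make $\mu_*$ large.

### 4.3 The Tower Graph

Directed cuts can enforce that choosing a hyperedge requires choosing its seeds. They do not enforce the converse, so our graph will have many clusters besides the intended one, and all of them must be easy to detect. We achieve this with a tower of levels. Each level is $Y$ times heavier than the one below, but a cluster that omits a tenth of one level must omit nearly all of the next.

Fix integers $Y\ge50$ and $J\ge1$ with $Y^J\le n$, and an integer $1\le b\le|\mathcal B|$. Put
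$$r=\lceil10\log(2Y)\rceil,\qquad L_i=\lceil c_0^{-1}\log n\rceil\,r^{i-1},\qquad\rho=k+1,\qquad N=(\rho+2)\,|U|\,b^{L_J}.$$
Note that $r\le Y$ and $0.9^r\le1/(2Y)$.

A *block* is a set of vertices with edges in both directions between every pair. One block *forces* another if every vertex of the first has an edge to every vertex of the second. The graph consists of the following disjoint blocks.

| Block | Number of vertices | Blocks that it forces |
|---|---|---|
| the core | $N$ | none |
| one for each seed | $\rho+2$ | the core |
| level $1$: one for each tuple in $\mathcal B^{L_1}$ | $NY/b^{L_1}$ | all seeds of all its hyperedges |
| level $i$, for $2\le i\le J$: one for each tuple in $\mathcal B^{L_i}=(\mathcal B^{L_{i-1}})^r$ | $NY^i/b^{L_i}$ | its $r$ components on level $i-1$ |
| the drain | at least $\rho+2$ | all other blocks |

In addition, the core and each seed block send one edge to the drain. The graph is strongly connected and has no parallel edges.

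Outside the drain there are at most $(J+2)Y^J(\rho+2)|U||\mathcal B|^{L_J}$ vertices. By choosing the size of the drain, we can therefore give the graph any number $p$ of vertices with
$$\log p\ge c_1r^{J-1}\log^3n,\tag{1}$$
where $c_1$ is an absolute constant.

**Lemma 6.** *The clusters other than $V$ are exactly the unions of the core, the blocks of a seed set $X$, and the blocks of sets $S_i\subseteq\mathcal B^{L_i}$ for $1\le i\le J$, subject to*
$$|X|\le k,\qquad S_1\subseteq\mathcal B(X)^{L_1},\qquad S_{i+1}\subseteq S_i^{\,r}.$$

## 5 Theoretical Analysis

Call a tower *correct* if $\phi$ has exactly one satisfying input and $b=|B^*|$. Let $C_0^*$ be the core. For $1\le i\le J$, let $C_i^*$ be the union of the blocks indexed by $(B^*)^{L_i}$. Then $|C_i^*|=NY^i$.

Someone who knows these sets can detect every cluster with a scan over only $J+2$ directions.

**Proposition 7.** *On a correct tower, every cluster $C\ne V$ has $\langle v_C,v_{C_i^*}\rangle\ge1/(7\sqrt Y)$ for some $0\le i\le J$. Consequently*
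$$\mu_*\le20\sqrt{Y\log(2J+6)}.$$

In the other direction, a detector that succeeds at any SNR up to about $Y^{J/2}$ can be used to solve $\phi$.

**Proposition 8.** *Let $T$ be an efficient detector, let $\epsilon\in(0,1]$, and let $1\le\mu\le\epsilon Y^{J/2}/17$. There is a randomized algorithm, taking $\phi$ and $(Y,J,p,\mu,\epsilon)$ as input, with running time*
$$p^{O(\mu^2+\log(2/\epsilon))}\exp(\log^{O(1)}p).$$
*If $\phi$ has exactly one satisfying input and $R_\mu(T)\le1-\epsilon$ on its correct tower, the algorithm finds that input with probability at least $0.9$.*

Taking $Y$ constant and $J$ of order $\log\log n$ gives the first half of the main theorem.

**Theorem 9.** *Let $K\ge1$.*

1. *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPQP}$. There is a constant $c_K$ such that, for every efficient detector $T$, there are unweighted, strongly connected instances with $p$ arbitrarily large on which*
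$$\mu_*\le c_K\sqrt{\log\log\log p}\qquad\text{and}\qquad R_\mu(T)\ge1-\frac1{\log p}\quad\text{at }\mu=\lceil\log^Kp\rceil.$$
2. *Suppose $\mathrm{NP}\subseteq\mathrm{BPQP}$. There is an efficient detector with $R_\mu(T)\le1/p$ on every instance with $p\ge3$ and $\mu_*\le\log^Kp$, for all $\mu\ge c\log^{3K}p$. Here $c$ is an absolute constant.*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, neither LESS nor any efficient replacement for it is within a polylogarithmic factor of minimax on all directed graphs. No efficient detector even succeeds at an SNR polynomial in $\mu_*$ and $\log p$. Part 2 shows that the conclusion of part 1, taken for all $K$, is equivalent to its hypothesis.

## 6 Larger Gaps

The randomized exponential time hypothesis states that, for some $\delta>0$, 3-SAT with $n_0$ variables has no randomized algorithm running in time $O(2^{\delta n_0})$. It lets us take $Y$ to be a power of $n$.

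**Corollary 10.** *Assume the randomized exponential time hypothesis, and fix an integer $J\ge2$. For every efficient detector $T$, there is a sequence of instances with $p\to\infty$ and values of $\mu$ such that*
$$\mu\ge\exp\big(\Omega(\log^{1/(J+2)}p)\big),\qquad\mu_*\le\mu^{1/J+o(1)},\qquad R_\mu(T)\ge1-\frac1{\log p}.$$
*In particular, with $J=2$, the detector fails at $\exp(\Omega(\log^{1/4}p))$ times the minimax SNR.*

## 7 Conclusions

In the directed model of [1], detecting faint clusters near-optimally is as hard as NP, up to quasi-polynomial reductions. On our graphs the difficulty lies in finding a good test. Once it has been found, the test is a maximum of a few linear statistics, so the theorem does not apply to detectors that may preprocess the graph for an unlimited time.

Our proof does not give a gap of $p^{\Omega(1)}$, or hardness from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone. It also does not cover detectors that are compared with the minimax SNR at a constant multiple of $\rho$. Proposition 4 makes no use of the graph, and may be useful for other testing problems whose alternatives are described implicitly.

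## 8 Appendix

**Proof of Lemma 1.** In part 1, the type 1 error is at most $Me^{-\tau^2/2}$ and the type 2 error is at most $e^{-\tau^2/2}$.

For part 2, take the uniform mixture of the $M$ alternatives at SNR $\nu$. Under the null, its likelihood ratio has second moment
$$Q=M^{-2}\sum_{i,j}\exp(\nu^2\langle v_{C_i},v_{C_j}\rangle)\le e^{\nu^2}/M+e^{1/4}.$$
Every test has risk at least $1-\frac12\sqrt{Q-1}$. Since $\nu>\mu_*$, we have $Q\ge2$, which gives the claim. ∎

**Proof of Lemma 3.** Let $\theta'$ be the largest inner product of $v$ with a slice. We show by induction on $s$ that
$$|\langle A_\sigma,v^{\otimes s}\rangle|\le\theta'^{\,s}\|A_\sigma\|$$
for every $\sigma$ of length $j-s$. This is trivial if $s=0$ or $A_\sigma=0$. Otherwise,
$$|\langle A_\sigma,v^{\otimes s}\rangle|\le\sum_iv_i\,\theta'^{\,s-1}\|A_{\sigma i}\|=\theta'^{\,s-1}\|A_\sigma\|\,\langle w_\sigma,v\rangle\le\theta'^{\,s}\|A_\sigma\|.$$
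Taking $s=j$ gives $\theta'\ge\theta$. ∎

**Proof of Proposition 4.** Let $H_{\mathbf m}$, for $\mathbf m\in\mathbb N^p$, be the orthonormal Hermite polynomials, and put $\hat T(\mathbf m)=\mathbb E_0[T\,H_{\mathbf m}(y)]$. Bessel's inequality gives $\sum\hat T(\mathbf m)^2\le1$. The Hermite generating function gives
$$\mathbb E_xT=\sum_{\mathbf m}\hat T(\mathbf m)\,x^{\mathbf m}/\sqrt{\mathbf m!}.$$

Define $A^{(j)}\in\mathbb R^{[p]^j}$ as follows. At an index string in which each $i$ occurs $m_i$ times, its entry is $\hat T(\mathbf m)\sqrt{\mathbf m!/j!}$. Then $\|A^{(j)}\|\le1$ and
$$\mathbb E_{\mu v}T-\mathbb E_0T=\sum_{j\ge1}\frac{\mu^j}{\sqrt{j!}}\langle A^{(j)},v^{\otimes j}\rangle.$$
For $j>j_0$ we have $\mu^j/\sqrt{j!}\le(e\mu^2/j)^{j/2}\le2^{-j}$, so these terms total at most $\epsilon/2$. Also $\sum_{j\ge1}(\epsilon/3)^j\le\epsilon/2$. Hence, if the left side is at least $\epsilon$, some $j\le j_0$ satisfies
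$$\langle A^{(j)},v^{\otimes j}\rangle\ge\Big(\frac{\epsilon}{3\mu}\Big)^j.$$

Each entry of $A^{(j)}$ is the null expectation of a variable with second moment at most $1$. Estimate all entries by averaging over $\lceil100j_0p^{j_0}(3\mu/\epsilon)^{2j_0}\rceil$ independent runs of $T$. By Markov's inequality for the total squared error, with probability at least $0.91$ the estimates satisfy
$$\|\tilde A^{(j)}-A^{(j)}\|\le\frac13\Big(\frac{\epsilon}{3\mu}\Big)^{j_0}\qquad\text{for all }j\le j_0.$$
This event does not depend on $v$. On it, $\|\tilde A^{(j)}\|\le4/3$, and the index $j$ found above has
$$\langle\tilde A^{(j)},v^{\otimes j}\rangle\ge\frac23\Big(\frac{\epsilon}{3\mu}\Big)^j\ge\Big(\frac{\epsilon}{6\mu}\Big)^j\|\tilde A^{(j)}\|.$$
Output all slices of all the $\tilde A^{(j)}$, and apply Lemma 3. ∎

When $T$ is a detector, this procedure runs on a Turing machine with polynomial overhead. Gaussians are sampled to enough digits for $T$ and for the Hermite averages, which changes the success probability by less than $0.01$. The resulting estimates are rational. All later steps use only squares of entries of slices, so they can be carried out exactly.

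### 8.1 Proof of Proposition 5

The constructions below make sense for every circuit. In analyzing them, we assume that $\phi$ has exactly one satisfying input.

**Step 1: a code with one light word.** Index the wires by $1,\dots,n-1$, and let $o$ be the output wire. Consider the following linear equations on a matrix $W$ over $\mathbb F_2$, with rows and columns indexed by $0,\dots,n-1$:
$$W=W^\top,\qquad W_{ii}=W_{0i},\qquad W_{0o}=W_{00},\qquad W_{0s}=W_{00}+W_{ij}\ \text{ for each gate }s=\mathrm{NAND}(i,j).$$
A solution of rank one has the form $xx^\top$ with $x\ne0$. The equations $x_i=x_0x_i$ force $x_0=1$. The remaining equations then say that $x$ lists the wire values on a satisfying input. So there is exactly one solution $W^*$ of rank one.

Define a binary linear map $\Gamma$ on $n\times n$ matrices. Half of its coordinates are the values $\sigma^\top W\sigma'$, for $\sigma,\sigma'\in\Sigma_n$. The other half are the inner products of the vector of residuals of the equations with the elements of the multiset $\Sigma$ of matching dimension. Repeat coordinates so that the two halves have equal length.

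By averaging characters over the row space of $W$, we see that $\Pr[W\sigma'=0]$ is within $0.01$ of $2^{-\operatorname{rank}W}$. The first half of $\Gamma W$ therefore has relative weight at most $0.51\cdot0.505<0.26$ if $W$ has rank one. It has relative weight at least $0.74\cdot0.495>0.36$ if the rank is larger. The second half vanishes on solutions and otherwise has relative weight at least $0.495$. Thus
$$\mathrm{wt}(\Gamma W^*)\le0.13,\qquad\mathrm{wt}(\Gamma W)\ge0.18\quad\text{for }W\notin\{0,W^*\}.\tag{2}$$
Index the entries of $W$ by $\{0,1\}^l$ and the coordinates of $\Gamma W$ by $\{0,1\}^{l'}$. Here $l=2\log_2n$ and $3\le l'=O(\log n)$.

**Step 2: a polynomial with the least cost.** Put
$$m=2l+l'+2,\qquad d=32m+9,\qquad q=2^{32d}=n^{O(1)},\qquad\mathbb F=\mathbb F_q.$$
Let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace, and let $\chi(z)=(-1)^{\mathrm{Tr}\,z}$. Let $\mathcal P$ be the set of polynomials on $\mathbb F^m$ of total degree at most $m$.

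A *probe* consists of points $u_1,u_2,u_3\in\mathbb F^m$ and coefficients $\omega_1,\omega_2,\omega_3\in\mathbb F$. Its value on $f$ is $\mathrm{Tr}\sum_i\omega_if(u_i)$. For a multiset of probes, $\mathrm{cost}(f)$ is the fraction that take the value $1$ on $f$.

**Claim 11.** *In time $n^{O(\log n)}$ one can build a multiset of probes with the following property. Some nonzero $f^*\in\mathcal P$ has $\mathrm{cost}(f^*)=O(1/\log n)$, and every other nonzero $f\in\mathcal P$ has*
$$\mathrm{cost}(f)\ge\mathrm{cost}(f^*)+\Delta,\qquad\text{where }\Delta=\frac1{20m}.$$
*The satisfying input can be read from the values of $f^*$.*

*Proof.* Split the variables as $(\mathbf c,\mathbf a,\mathbf b)\in\mathbb F^{l+2}\times\mathbb F^{l'}\times\mathbb F^l$. Write $f_j(\mathbf a,\mathbf b)=f(e_j,\mathbf a,\mathbf b)$ for the standard basis vectors $e_0,\dots,e_{l+1}$. Let $\tilde\Gamma(\mathbf a,\mathbf b)$ be the multilinear extension of the matrix of $\Gamma$. Consider these $2l+4$ polynomial identities:
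$$\begin{aligned}
f(\mathbf c+t\mathbf c',\mathbf a,\mathbf b)&=f(\mathbf c,\mathbf a,\mathbf b)+t\,f(\mathbf c',\mathbf a,\mathbf b),\\
f_0(\mathbf a,\mathbf b)&=f_0(\mathbf 0,\mathbf b),\\
f_0&=(1+b_j)\,f_0|_{b_j=0}+b_j\,f_0|_{b_j=1}&&(1\le j\le l),\\
f_0(\mathbf a,\mathbf b)^2&=f_0(\mathbf a,b_1^2,\dots,b_l^2),\\
f_1&=\tilde\Gamma f_0,\\
f_{j+1}&=f_j|_{b_j=0}+f_j|_{b_j=1}&&(1\le j\le l).
\end{aligned}$$
The first line says that $f=\sum_jc_jf_j$. The next three say that $f_0$ is a multilinear polynomial in $\mathbf b$ with binary coefficients, that is, the multilinear extension of a binary matrix $W$. The last two determine the other $f_j$.

So the solutions are in linear bijection with the matrices $W$. The solution $f^W$ has degree at most $2l+l'+1$. For Boolean $\mathbf a$, it satisfies $f^W_{l+1}(\mathbf a,\mathbf 0)=(\Gamma W)_{\mathbf a}$.

Each identity gives one type of probe. Choose its variables and an element $z\in\mathbb F$ uniformly, and take the trace of $z$ times the difference of the two sides. This has the required form, since $\mathrm{Tr}(zf(u)^2)=\mathrm{Tr}(\sqrt z\,f(u))$. The difference has degree at most $2m$. If it is nonzero, the Schwartz–Zippel lemma shows that the probe equals $1$ with probability at least $\frac12(1-2m/q)\ge0.49$.

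One further type of probe is $\mathrm{Tr}(z_0f_{l+1}(\mathbf a,\mathbf 0))$, where $\mathrm{Tr}\,z_0=1$ and $\mathbf a$ is uniform in $\{0,1\}^{l'}$. On $f^W$ it equals $1$ with probability $\mathrm{wt}(\Gamma W)$.

Give the $2l+5\le m$ types equal weight, and put $f^*=f^{W^*}$. By (2), $f^*$ has cost at most $0.13/(2l+5)$. Every other nonzero $f$ has cost at least $0.18/(2l+5)$. Finally, $W^*$ is the table of $f_0^*$ on Boolean points. ∎

**Step 3: the hypergraph.** Fix distinct $\tau_1,\tau_2,\tau_3\in\mathbb F$. A *frame* consists of a curve $\pi:\mathbb F\to\mathbb F^m$, a degree bound $D$, and a linear functional $\lambda$ on univariate polynomials of degree at most $D$. We use a multiset of frames in which the following two kinds have equal weight. In both, $u$ and $u'$ are uniform in $\mathbb F^m$.

- A *line frame* has $\pi(t)=u+tu'$, $D=m$ and $\lambda=0$.
- A *probe frame* starts from a uniform probe. Let $\pi_0$ be the curve of degree at most two with $\pi_0(\tau_i)=u_i$. Set
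$$\pi(t)=\pi_0(t)+(u+tu')\prod_{i=1}^3(t-\tau_i),\qquad D=4m,\qquad\lambda(h)=\sum_{i=1}^3\omega_ih(\tau_i).$$

Within a frame, $h$ always ranges over polynomials of degree at most $D$. For $f\in\mathcal P$, the polynomial $f\circ\pi$ is one of these, and
$$\kappa_f:=\mathbb E_{\rm frames}\,\chi(\lambda(f\circ\pi))=1-\mathrm{cost}(f).$$

Let $U=\mathbb F^m\times\mathbb F$ and $k=(1+m/q)|U|/2$. A hyperedge consists of:

- a frame;
- pairs $(t_1,z_1),\dots,(t_d,z_d)\in\mathbb F^2$ such that $\sum_jz_jh(t_j)=\lambda(h)$ for all $h$;
- a multiplicity index in $\{1,\dots,q^{D+1}\}$;
- an arbitrary *marked* seed.

Its seeds are the marked seed and the $d$ seeds $(\pi(t_j),z_j)$. The hypergraph can be listed in time $q^{O(m)}=n^{O(\log n)}$. We set
$$X^*=\{(u,z):\mathrm{Tr}(zf^*(u))=0\}.$$
Its density is $(1+\Pr[f^*=0])/2$, so $|U|/2\le|X^*|\le k$.

**Step 4: counting hyperedges.** For $X\subseteq U$, let $g=2\cdot\mathbf 1_X$. Define
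$$\bar g=\mathbb E_{u,z}\,g(u,z),\qquad c_f=\mathbb E_{u,z}\,g(u,z)\chi(zf(u)),\qquad\hat g(h)=\mathbb E_{t,z}\,g(\pi(t),z)\chi(zh(t)).$$
The last quantity depends on the frame.

The sum $\sum_h\chi\big(\lambda(h)+\sum_jz_jh(t_j)\big)$ equals $q^{D+1}$ if the constraint defining a hyperedge holds, and equals $0$ otherwise. Therefore, with $Z>0$ independent of $X$,
$$|\mathcal B(X)|=Z\,\bar g\,\mathrm{val}(X),\qquad\mathrm{val}(X)=\mathbb E_{\rm frames}\sum_h\chi(\lambda(h))\,\hat g(h)^d\ \ge0.\tag{3}$$

Put $\zeta=q^{-1/8}=2^{-4d}$. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an *additive* error $O(d2^d\zeta)=o(n^{-2})$. All error terms, including those written $o(1)$, are uniform in $X$ and $\phi$.

**Claim 12.** *For every $X\subseteq U$ and every nonzero $f\in\mathcal P$,*
$$\big|\mathrm{val}(X)-\bar g^{\,d}-\kappa_fc_f^{\,d}\big|\lesssim(1-c_f^2)_+^{d/2}.$$

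*Proof.* Fix a frame. The functions $(t,z)\mapsto\chi(zh(t))$ have unit mean square, and their pairwise inner products lie in $[0,D/q]$. The function $g(\pi(t),z)$ has mean square $2\hat g(0)\le4$. Bound the norm of the Gram matrix by its largest row sum. Any family $\mathcal H'$ of at most $6\zeta^{-2}$ polynomials then satisfies
$$\sum_{h\in\mathcal H'}\hat g(h)^2\le(1+|\mathcal H'|D/q)\,2\hat g(0)\le2\hat g(0)+\zeta\le5.$$
In particular, at most $5\zeta^{-2}$ polynomials have $|\hat g(h)|\ge\zeta$.

Let $\mathcal H$ consist of the nonzero ones among these, together with any one chosen nonzero polynomial. Apply the bound to $\mathcal H\cup\{0\}$ and use $2x-x^2\le1$. This gives the first of the following inequalities, and counting gives the second:
$$\sum_{h\in\mathcal H}\hat g(h)^2\le1+\zeta,\qquad\sum_{h\notin\mathcal H\cup\{0\}}|\hat g(h)|^d\le q^{4m+1}\zeta^d=\zeta.\tag{4}$$
So in every frame the inner sum in (3) is $O(2^d)$.

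In a random frame of either kind, the points $\pi(t)$ with $t\notin\{\tau_1,\tau_2,\tau_3\}$ are uniform and pairwise independent. By Chebyshev's inequality and the Schwartz–Zippel lemma, all but a fraction $O(\zeta)$ of the frames satisfy
$$|\hat g(0)-\bar g|\le\zeta,\qquad|\hat g(f\circ\pi)-c_f|\le\zeta,\qquad f\circ\pi\ne0.\tag{5}$$
The exceptional frames contribute $O(2^d\zeta)$. In the other frames, the terms $h=0$ and $h=f\circ\pi$ contribute $\approx\bar g^{\,d}+\kappa_fc_f^{\,d}$ after averaging. By (4), with $f\circ\pi\in\mathcal H$, the remaining terms have total absolute value at most
$$\big(1+\zeta-\hat g(f\circ\pi)^2\big)^{d/2}+\zeta\lesssim(1-c_f^2)_+^{d/2}.\qquad∎$$

Write $\kappa=\kappa_{f^*}=1-o(1)$. The set $X^*$ has $\bar g=c_{f^*}\in[1,1+m/q]$. Claim 12 gives $\mathrm{val}(X^*)\approx1+\kappa$, so $B^*\ne\emptyset$.

**Step 5: proof of part 1.** Let $|X|\le k$, so that $\bar g\le1+m/q$, and suppose $\beta>1-\Delta/4$. By (3), $\beta\lesssim\mathrm{val}(X)/(1+\kappa)$. Hence
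$$\mathrm{val}(X)\gtrsim1+\kappa-\Delta/2=2-o(1).\tag{6}$$

We first find a polynomial that correlates with $X$. In each line frame, let $h_\pi$ maximize $\hat g(h)$ over nonzero $h$, and put $a=\max(\hat g(h_\pi),0)$. By (4), $a\le1+\zeta$. We bound the terms of (3) in three groups.

- The terms $h=0$ have average $\approx\bar g^{\,d}\lesssim1$.
- In a probe frame, the other terms sum to $\lesssim1$, by (4).
- In a line frame, all signs $\chi(\lambda(h))$ are positive. Since $d$ is odd, the other terms sum to at most $(1+\zeta)a^{d-2}+\zeta\lesssim a$.

Now (6) gives $\mathbb E\,a\ge1-o(1)$ over line frames. Thus $\hat g(h_\pi)\ge1-o(1)$ on a fraction $1-o(1)$ of the lines.

For each $u$, the function $g(u,\cdot)-1$ takes values $\pm1$, so the squares of its Fourier coefficients sum to $1$. Let $F(u)\in\mathbb F$ be a frequency whose coefficient has the largest absolute value. Every other coefficient is at most $1/\sqrt2<3/4$. A nonzero $h$ of degree at most $m$ has at most $m$ roots, so
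$$\hat g(h)\le1+\frac mq-\frac14\Pr_t\big[h(t)\ne F(\pi(t))\big].$$
It follows that $h_\pi(t)\ne F(\pi(t))$ with probability $o(1)$ over a random line and a random $t$.

By Theorem 2(3), $F$ differs from some $f\in\mathcal P$ on a fraction $o(1)$ of the points. On a fraction $1-o(1)$ of the lines, $h_\pi$ and $f\circ\pi$ then agree at more than half of the points, and so are equal. Hence $f\ne0$, and (5) gives $c_f\ge0.9$.

Let $c=\min(c_f,1)$. This differs from $c_f$ by at most $m/q$, since $c_f\le\bar g$. Put $\delta=1-c^d\ge1-c$. Then
$$(1-c^2)^{d/2}\le2(1-c)\,0.19^{\,d/2-1}\le\delta/100.$$
Claim 12 gives
$$\mathrm{val}(X)\lesssim1+\kappa_f(1-\delta)+\delta/100.\tag{7}$$
If $f\ne f^*$, Claim 11 bounds the right side by $1+\max(\kappa_f,0.01)\le1+\kappa-\Delta$, which contradicts (6). So $f=f^*$. Since $0.9\le\kappa\le1$, (7) gives
$$\beta\lesssim1-0.4\,\delta.$$

Now apply Claim 12 to $X\cap X^*$, whose function is $g(u,z)\big(1+\chi(zf^*(u))\big)/2$. Its mean and its correlation with $f^*$ both equal $(\bar g+c_{f^*})/2\ge c$. Thus
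$$\mathrm{val}(X\cap X^*)\gtrsim(1+\kappa)(1-\delta)-\delta/100.$$
Since $\mathcal B(X)\cap B^*=\mathcal B(X\cap X^*)$, (3) gives
$$\alpha\gtrsim c\,(1-1.01\delta)\ge1-2.01\delta.$$
The bounds on $\alpha$ and $\beta$ imply $1-\alpha\le6(1-\beta)+n^{-2}$. As $\Delta=\Omega(1/\log n)$, part 1 holds for a small enough constant $c_0$.

**Step 6: proof of part 2.** Take $c_0\le10^{-7}$. The squared entries of $w$ form a distribution on $\mathcal B$. Its $\ell_1$ distance from the uniform distribution on $B^*$ is at most
$$\|w-v_{B^*}\|\,\|w+v_{B^*}\|\le2\sqrt{2c_0}\le10^{-3}.$$
Let $Q$ be the induced distribution of the marked seed. For a uniform element of $B^*$, the marked seed is uniform on $X^*$, with mass at least $1.5/|U|$ at each point. So the set $\tilde X=\{Q\ge1/|U|\}$ differs from $X^*$ in at most $0.002|U|$ seeds.

For each $u$, choose $F(u)$ so that $\{z:\mathrm{Tr}(zF(u))=0\}$ is nearest to $\{z:(u,z)\in\tilde X\}$. Distinct choices give sets at relative distance $1/2$. Therefore $F=f^*$ outside a fraction $0.008$ of the points.

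For every $u$, Markov's inequality shows that at least $96\%$ of the lines $t\mapsto u+tu'$ have errors at no more than a quarter of their points. On such a line, the polynomial of degree at most $m$ nearest to $F$ is the restriction of $f^*$. A majority vote over $u'$ thus gives $f^*(u)$. Exhaustive search performs all of this in time $q^{O(m)}$, and Claim 11 gives the satisfying input. ∎

### 8.2 Analysis of the Tower

**Proof of Lemma 6.** Every block has at least $\rho+2$ vertices. A set that splits a block therefore has more than $\rho$ outgoing edges. So does a set that contains a block and omits a block that it forces. Clusters are thus unions of blocks that are closed under forcing.

A cluster containing the drain is $V$. Any other nonempty closed union contains the core and has exactly $1+|X|$ outgoing edges. Closure under forcing is equivalent to the stated inclusions. ∎

**Proof of Proposition 7.** Describe $C$ as in Lemma 6, let $\alpha,\beta$ be the ratios for $X$, and put $s_i=|S_i|/b^{L_i}$. Since $r^J\le Y^J\le n$, we have $L_Jn^{-2}=o(1)$. Either case of Proposition 5(1) gives $\beta\le1+n^{-2}$. Hence
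$$s_i\le\beta^{L_i}\le1.01,\qquad s_{i+1}\le s_i^{\,r},\qquad|C|\le N\Big(2+\sum_{i=1}^JY^is_i\Big).$$

Let $i$ be the largest index with $s_i\ge0.9$, or $i=0$ if there is none. For $j\ge0$ with $i+1+j\le J$, we have $s_{i+1+j}\le0.9^{\,r^j}\le(2Y)^{-j}$. The levels above $i$ therefore contribute at most $2NY^{i+1}$ vertices. The rest of $C$ has at most $NY^{i+1}$ vertices. So
$$|C|\le3NY^{i+1}.$$

We claim that $|C\cap C_i^*|\ge NY^i/4$. For $i=0$, this holds because $C$ contains the core.

For $i\ge1$, we have $\beta^{L_i}\ge0.9$. This excludes the first case of Proposition 5(1), in which $\beta^{L_i}\le e^{-1}$. It also gives $L_i(1-\beta)\le\log(10/9)$. The second case then yields
$$\alpha^{L_i}\ge1-L_i(1-\alpha)\ge1-6\log(10/9)-o(1)\ge0.36.$$
Exactly $(\beta^{L_i}-\alpha^{L_i})b^{L_i}$ tuples of $\mathcal B(X)^{L_i}$ lie outside $(B^*)^{L_i}$. Thus
$$|S_i\cap(B^*)^{L_i}|\ge(0.9-1.01+0.36)\,b^{L_i}=b^{L_i}/4,$$
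which proves the claim.

It follows that
$$\langle v_C,v_{C_i^*}\rangle\ge\frac{NY^i/4}{\sqrt{3NY^{i+1}\cdot NY^i}}\ge\frac1{7\sqrt Y}.$$
Apply Lemma 1(1), with $\eta=1/2$, to the $J+2$ vectors $v_V,v_{C_0^*},\dots,v_{C_J^*}$. ∎

**Proof of Proposition 8.** For each $b=1,\dots,|\mathcal B|$, the algorithm does the following.

1. Build the tower, and apply Proposition 4 to the test $T(G,\rho,\mu,\cdot)$.
2. For each vector $w$ in the list and each level $i\ge1$, form the array $A_i\in\mathbb R^{\mathcal B^{L_i}}$. Its entry at a tuple is the norm of $w$ restricted to that tuple's block.
3. Run the decoder of Proposition 5(2) on every slice of every $A_i$. Output any result that satisfies $\phi$.

Since $\mu/\epsilon\le n$, and $n^{O(\log n)}\le p^{O(1)}$ by (1), the running time is as stated.

Consider the correct value of $b$. By Lemma 6, the core, the seed blocks of $X^*$ and $C_1^*,\dots,C_J^*$ together form a cluster $C^*$. The risk bound gives $\mathbb E_{\mu v_{C^*}}T-\mathbb E_0T\ge\epsilon$. With probability at least $0.9$, the list therefore contains a vector $w$ with
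$$\langle w,v_{C^*}\rangle\ge\frac{\epsilon}{6\mu}\ge2\theta,\qquad\text{where }\theta=\sqrt{2/Y^J}\ge n^{-1/2}.$$

The core and seed blocks have at most $2N$ vertices, while $|C^*|\ge NY^J$. They contribute at most $\theta$ to this inner product. Cauchy–Schwarz within each block gives $\langle w,v_{C_i^*}\rangle\le\langle A_i,v_{B^*}^{\otimes L_i}\rangle$. Putting $a_i=\sqrt{|C_i^*|/|C^*|}$, we obtain
$$\sum_{i=1}^Ja_i\langle A_i,v_{B^*}^{\otimes L_i}\rangle\ge\theta\ge\theta\sum_{i=1}^Ja_i\|A_i\|.$$
The second inequality holds because $\sum a_i^2\le1$ and $\sum\|A_i\|^2\le1$.

Some nonzero $A_i$ thus has $\langle A_i,v_{B^*}^{\otimes L_i}\rangle\ge\theta\|A_i\|$. By Lemma 3, one of its slices has inner product with $v_{B^*}$ at least
$$\theta^{1/L_i}\ge n^{-1/(2L_1)}\ge1-c_0.$$
The decoder succeeds on this slice. ∎

### 8.3 Proof of Theorem 9

**Proof of Theorem 9(1).** Fix $Y\ge50$ so large that $Y\ge r^{8K+9}$, which is possible because $r=O(\log Y)$. Set $c_K=30\sqrt Y$. Suppose that some efficient detector $T$ violates the conclusion. Then for all large $p$, it has risk less than $1-1/\log p$ at $\mu=\lceil\log^Kp\rceil$ on every strongly connected instance with $\mu_*\le c_K\sqrt{\log\log\log p}$.

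Given a circuit of size $n$, let $J$ be the least integer with $r^J\ge\log n$. Then
$$\log^{8K+9}n\le Y^J\le\log^{O(1)}n\le n$$
for large $n$. Choose $p$ with $\log p=\Theta(\log^4n)$ so that (1) holds, and put $\epsilon=1/\log p$.

For large $n$ we have $J\le\log\log p$. By Proposition 7, a correct tower therefore has $\mu_*\le c_K\sqrt{\log\log\log p}$, so $R_\mu(T)<1-\epsilon$ on it. Also
$$17\mu/\epsilon=O(\log^{4K+4}n)=o(Y^{J/2}).$$
Proposition 8 now finds the satisfying input of every large, uniquely satisfiable circuit in randomized time $\exp(\log^{O(1)}n)$. The algorithm obeys this time bound on all circuits and outputs only verified solutions. By Theorem 2(1), 3-SAT is in BPQP, a contradiction. ∎

**Proof of Theorem 9(2).** Let $\nu=\lceil\log^Kp\rceil+1$. Starting from an empty list, repeatedly add a cluster $C$ such that $\langle v_C,v_{C'}\rangle\le1/(4\nu^2)$ for all $C'$ already listed. Stop when no such cluster exists or when the list has more than $2e^{\nu^2}$ members.

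Each step is an NP search problem of quasi-polynomial size. By the assumption, self-reduction and error amplification, the whole list can be computed in quasi-polynomial time with failure probability at most $1/(4p)$.

If $\mu_*\le\log^Kp$, Lemma 1(2) shows that the procedure stops with a maximal list of at most $2e^{\nu^2}$ clusters. Every cluster then has inner product greater than $1/(4\nu^2)$ with a listed one. Apply Lemma 1(1) with $\eta=1/(2p)$. The total risk is at most $1/p$ once
$$\mu\ge8\nu^2\sqrt{2\log\big(2p(2e^{\nu^2}+1)\big)},$$
and the right side is $O(\log^{3K}p)$. ∎

**Proof of Corollary 10.** Take $Y=\lfloor n^{1/(5J)}\rfloor$, so that $r=\Theta(\log n)$. Choose $p$ satisfying (1) with $\log p=\Theta(\log^{J+2}n)$. Put $\epsilon=1/\log p$ and
$$\mu=\lfloor\epsilon Y^{J/2}/17\rfloor=n^{1/10-o(1)}.$$
Then $\mu\ge\exp(\Omega(\log^{1/(J+2)}p))$. By Proposition 7, correct towers have $\mu_*=O(\sqrt Y)\le\mu^{1/J+o(1)}$.

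Suppose that $T$ had risk less than $1-\epsilon$ on all but finitely many of these towers. Proposition 8 would then solve uniquely satisfiable circuits in time $\exp(n^{1/5+o(1)})$. By Theorem 2(1), 3-SAT with $n_0$ variables would be solvable in randomized time $\exp(n_0^{3/5+o(1)})$, contrary to the hypothesis. ∎
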